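\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathfrak R_T(B,W)}
\newcommand{\proofparagraph}[1]{\par\medskip\noindent\textbf{#1.}\enspace}

\title{A Short Proof of the Memory--Batch Trade-off\\ in Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
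Lyu and Huang determined, up to a factor of order $\log(eT)$, the minimax
regret of Lipschitz bandits on $[0,1]^d$ with $T$ rounds, $B$ batches and
$W\gtrsim_d\log(eT)$ bits of memory. We give a short, self-contained proof of
their theorem. The upper bound comes from one elimination policy that makes a
single pass over a suitably ordered list of cells. The lower bound, valid for
every $W$ and for adaptive batch boundaries, comes from one testing inequality
applied twice. It uses no entropy calculation and no earlier lower bound.
The proof also gives a little more: the constants are independent of $d$, the
factor $B^{-2}$ disappears from the lower bound, and the two bounds are within
a factor $O(\log^{4/5}(eT))$ of each other.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit learner with limited memory must discard most of what it observes,
and a learner with few batches must commit to many actions at once.
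For Lipschitz bandits on $[0,1]^d$ \citep{agrawal1995,kleinberg2004}, neither
restriction is costly alone. Regret $\widetilde O_d(T^{(d+1)/(d+2)})$ over $T$
rounds remains possible with logarithmically many bits \citep{zhu2025}, and
also with $O_d(\log\log T)$ batches \citep{feng2022}. Building on the
finite-arm work of \citet{huang2026}, \citet{lyu2026} showed that the two
restrictions together can cost a polynomial factor, and they found the minimax
rate.

Their upper bound combines a multi-pass construction, a hierarchical
construction and a refinement stage, with scales tuned separately in three
ranges of the batch budget. Their lower bound combines an information
argument, further arguments for very small and very large budgets, and a
reduction to the adaptive-grid theorem of \citet{feng2022}.
This paper answers the following question affirmatively.

\begin{center}
\emph{Do one policy and one testing inequality suffice for the whole
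trade-off?}
\end{center}

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Let $\beta=(d+1)/\{(d+2)[1-(d+2)^{-B}]\}$. With at most $B$ batches and
$W\gtrsim\log(eT)$ bits, the minimax regret equals
\[
T^{\beta}\vee T^{\frac{d+2}{d+3}}\bigl(1+(B-1)W\bigr)^{-\frac1{d(d+3)}}
\]
up to a factor $O(\log^{4/5}(eT))$. The lower bound loses only an absolute
constant and needs no condition on $W$.
\end{theorem}

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] \textbf{A simpler proof.}
We prove the main theorem of \citet[Theorem~3.1]{lyu2026} in full
(Corollary~\ref{cor:lh}), using four lemmas. No result about bandits is
assumed. The only outside tools are textbook facts such as Hoeffding's
inequality and optional stopping.

\item[(ii)] \textbf{A slightly sharper statement.}
Their two terms $T^{(d+1)/(d+2)}$ and $T^\beta/B^2$ merge into the single
larger lower bound $T^\beta$. The upper bound has a smaller logarithmic factor,
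and all constants are absolute.
\end{enumerate}

\subsection{Technique overview}

\paragraph{Lower bound: one test, used twice.}
Suppose the mean is maximal throughout a cube of side $r$. A learner that has
visited the cube at most $r^{-2}$ times cannot rule out a bump of height $r/2$
there. If it nevertheless commits to $t$ pulls elsewhere with probability
$\varepsilon$, its worst-case regret is $\Omega(rt\varepsilon^2)$.

On the constant instance, this limits the growth of the batch boundaries.
We track the $j$th boundary by the value that it reaches with probability
$2^{j-B}$. Early batches then lose large factors, but these are damped
geometrically in the recursion, and only a constant is lost overall.

On an instance with pits dug in a random half of the cells, the same inequality
forces the learner to search the intact cells. It has only $2^{(B-1)W}$ action
sequences to choose from. These are too few to correlate with the pits, so it
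searches many pits as well. This count replaces the paired cells, the decoder
and the entropy estimates of \citet{lyu2026}, and it covers small budgets too.

\paragraph{Upper bound: order the cells and pass once.}
The learner can track only one group of cells at a time, and it needs a good
reference value to eliminate bad cells. \citet{lyu2026} obtain the reference
from repeated passes over all groups. These passes use too many batches when
$B$ is small, which is why a second construction is needed.

We list the $K=s^{-d}$ cells of side $s$ so that the first $k$ of them come
within $2k^{-1/d}$ of every point. The best value in the first $k$ cells is
then within $2k^{-1/d}$ of the optimum, and this error averages to
$O(s\log(eK))$ over the list. So the best value seen so far is already an
adequate reference, and one pass is enough. For small $B$ we run the same
policy with a single group.

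\section{Related work}\label{sec:related}

\paragraph{Batched bandits.}
Our policy is a form of successive elimination \citep{evendar2006}. Its
accuracy schedules equalize regret across batches, following
\citet{perchet2016} and \citet{gao2019} for finitely many arms and
\citet{feng2022} for Lipschitz means. Lower bounds for adaptive boundaries
rest on the event that one batch ends early and the next ends late, an idea of
\citet{gao2019}. Their bound and that of \citet{feng2022} use deterministic
thresholds and lose a factor $B^2$. \citet{ma2026} treat adaptive batches for
kernelized bandits, making rigorous a batch-by-batch recursion suggested by
\citet{li2022}. We use the events of \citet{gao2019} with quantiles as
thresholds, a choice we have not seen elsewhere. Unlike \citet{feng2022}, we do
not consider the zooming dimension.

\paragraph{Bandits with limited memory.}
Comparison with a stored reference appears in \citet{liau2018}, and processing
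arms a group at a time appears in \citet{chaudhuri2020}. \citet{zhu2025} reach
logarithmic memory for Lipschitz means by revisiting the domain at increasing
depths. Our list is the usual coarse-to-fine order of a dyadic grid. Its
prefixes are nets, as in the farthest-point traversal of \citet{gonzalez1985}.

\paragraph{Both constraints together.}
The model is due to \citet{huang2026}. So are three ideas in our lower bound:
recording which regions receive more than a threshold number of visits,
charging a change of measure only for visits below that threshold, and
reconstructing the actions from the boundary states. Lemma~\ref{lem:test} is a
variant of their localized change of measure. From \citet{lyu2026} we take the
two-scale geometry and the fraction of well-visited neighborhoods in a cell.
We also use their implementation devices of rounded sums and of fixed blocks
filled by a safe action. Their separate theorem on one bit of memory is not
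treated here.

\section{Model and minimax regret}\label{sec:model}

\subsection{Policies with batch and memory budgets}

We work in the model of \citet{lyu2026}, with integer parameters $d\ge1$,
$1\le B\le T$ and $W\ge0$.

\paragraph{Instances.}
Equip $\X=[0,1]^d$ with the sup norm. An instance is a measurable family
$(\nu_x)_{x\in\X}$ of distributions on $[0,1]$ whose mean function $f$ is
one-Lipschitz. Playing $A_t$ in round $t$ returns a fresh sample
$Y_t\sim\nu_{A_t}$. With $f^\star=\max f$, the \emph{gap} of $x$ is
$f^\star-f(x)$, and the \emph{regret} is the sum of the gaps of
$A_1,\ldots,A_T$.

\paragraph{Policies.}
A policy has an independent random seed $\omega$ and a state
$M_t\in\{0,1\}^W$, with $M_0$ a function of $\omega$. Starting from $\tau_0=0$,
measurable maps produce its boundaries, actions and states:
\begin{equation}\label{eq:policy}
\tau_{b+1}=\psi_b(\omega,\tau_b,M_{\tau_b}),\qquad
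A_t=\phi_{b,t}(\omega,\tau_b,M_{\tau_b}),\qquad
M_t=\mathcal U_{b,t}(\omega,M_{t-1},A_t,Y_t)
\end{equation}
for $\tau_b<t\le\tau_{b+1}$. The boundaries increase strictly until they reach
$T$ and then stay there, and $\tau_B=T$. They are \emph{fixed} if they depend
on $\omega$ alone. The minimax regret $\RR$ is the infimum over policies of the
supremum over instances of the expected regret.

\subsection{Regret bounds}

Logarithms are natural unless a base is shown, and $\vee$ denotes the maximum.
The letters $c,C$ stand for positive absolute constants that may vary from line
to line. Put
\[
p=d+2,\qquad \ell=\log(eT),\qquad S=1+(B-1)W,\qquad
\alpha=1-\frac1p,\qquad \beta=\frac{\alpha}{1-p^{-B}},
\]
so that $\alpha<\beta\le1$. The \emph{joint term} is
\[
J=T^{\frac{d+2}{d+3}}S^{-\frac1{d(d+3)}}
 =T\bigl(S^{-1/d}/T\bigr)^{\frac1{p+1}}.
\]

\begin{theorem}[Memory--batch trade-off]\label{thm:main}
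There are absolute constants $c,C>0$ such that, for all $d,T,B,W$,
\begin{equation}\label{eq:lower}
\RR\ge c\,(T^\beta\vee J).
\end{equation}
If $W\ge C\ell$, then a deterministic policy with fixed boundaries gives
\begin{equation}\label{eq:upper}
\RR\le C\ell^{4/5}(T^\beta\vee J).
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 3.1 of Lyu and Huang]\label{cor:lh}
Let $\Phi=T^\alpha\vee(T^\beta/B^2)\vee J$. Then $\RR\ge c\,\Phi$ for all
$d,T,B,W$. If $W\ge C\ell$, then a policy with fixed boundaries gives
$\RR\le C\ell\,\Phi$.
\end{corollary}

\begin{proof}
The lower bound follows from $\Phi\le T^\beta\vee J$. If $B\le\log_2\ell$, then
$T^\beta\le(\log_2\ell)^2\Phi$. Otherwise
$\beta-\alpha=\alpha/(p^B-1)\le2^{-B}\le1/\ell$, so $T^\beta\le eT^\alpha$.
In both cases $T^\beta\vee J\le C\ell^{1/5}\Phi$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Fix a policy, and let $R$ be its worst-case expected regret. Let $N_D(t)$ count
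its pulls in a set $D$ up to round $t$, and let $\F_t$ be generated by $\omega$
and the first $t$ actions and rewards. We use two consequences of
\eqref{eq:policy}.
\begin{enumerate}
\item[(P1)] For $1\le j\le B$, the boundary $\tau_{j-1}$ is a stopping time,
and $\tau_j,A_1,\ldots,A_{\tau_j}$ are $\F_{\tau_{j-1}}$-measurable.
\item[(P2)] All boundaries and actions can be computed recursively from
$\omega$ and $M_{\tau_1},\ldots,M_{\tau_{B-1}}$. Given $\omega$, the action
sequence therefore lies in a set of size at most $2^{(B-1)W}$ that does not
depend on the instance.
\end{enumerate}

\subsection{Hard instances and a testing inequality}

For an open axis-parallel cube $Q\subseteq\X$, let $h_Q(x)$ be the sup-norm
distance from $x$ to $\mathbb R^d\setminus Q$. This tent vanishes outside $Q$,
and its height is half the side of $Q$. For finitely many disjoint cubes and
any signs, $\frac12+\sum_Q\pm h_Q$ is one-Lipschitz with values in $[0,1]$
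(Appendix~\ref{app:tents}).

\begin{definition}[Base means]
A \emph{base mean} is a function $f=\frac12-\sum_{Q\in\mathcal Q}h_Q$, where
$\mathcal Q$ is a finite, possibly empty, family of disjoint open cubes in
$\X$. These cubes are its \emph{pits}.
\end{definition}

Every base mean has $f^\star=\frac12$. All rewards in this section are
Bernoulli, and $\PP_f,\E_f$ refer to the instance with mean $f$.

\begin{lemma}[Testing inequality]\label{lem:test}
Let $f$ be a base mean, and let $D\subseteq\X$ be an open cube of side
$r\le\frac12$ that meets no pit. For $1\le j\le B$ and $t>0$, define
\[
E_D(j,t)=\bigl\{N_D(\tau_{j-1})\le r^{-2},\ \ \tau_j-N_D(\tau_j)\ge t\bigr\}.
\]
Then $R\ge\frac18\,rt\,\PP_f\bigl(E_D(j,t)\bigr)^2$.
\end{lemma}

\begin{proof}
Write $E=E_D(j,t)$, $\tau=\tau_{j-1}$ and $f^+=f+h_D$. Under $f^+$, every
action outside $D$ has gap at least $r/2$, so $R\ge\frac12rt\,\PP_{f^+}(E)$.
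It remains to show that $\PP_f(E)^2\le4\PP_{f^+}(E)$.

Since $f=\frac12$ on $D$, the density of $\PP_{f^+}$ with respect to $\PP_f$ on
$\F_n$ is
\[
\Lambda_n=\prod_{u\le n}\bigl(1+2h_D(A_u)(2Y_u-1)\bigr).
\]
Under $\PP_f$ and given $\F_{u-1}$, the reciprocal of the $u$th factor has mean
$1/(1-4h_D(A_u)^2)$. This is $1$ if $A_u\notin D$, and at most $1/(1-r^2)$
otherwise. Hence $\Lambda_n^{-1}(1-r^2)^{N_D(n)}$ is a nonnegative
$\PP_f$-supermartingale starting at $1$. On $E$ we have
$(1-r^2)^{N_D(\tau)}\ge(1-r^2)^{1/r^2}\ge\frac14$, so optional stopping gives
$\E_f[\Lambda_\tau^{-1}\mathbf1_E]\le4$. By (P1), $E\in\F_\tau$, and
Cauchy--Schwarz yields
\[
\PP_f(E)^2\le\E_f[\Lambda_\tau^{-1}\mathbf1_E]\;\E_f[\Lambda_\tau\mathbf1_E]
\le4\PP_{f^+}(E).\qedhere
\]
\end{proof}

\subsection{The cost of few batches}

\begin{lemma}[Batch lower bound]\label{lem:batch}
$R\ge cT^\beta$.
\end{lemma}

\begin{proof}
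Take $f\equiv\frac12$. Set $a_0=1$, and for $1\le j\le B$ let $a_j$ be the
largest integer with $\PP_f(\tau_j\ge a_j)\ge2^{j-B}$. Then $a_j\ge1$ and
$a_B=T$. Also $\PP_f(\tau_{j-1}>a_{j-1})\le2^{j-1-B}$, so the event
\[
H_j=\{\tau_{j-1}\le a_{j-1},\ \tau_j\ge a_j\}
\]
has probability at least $2^{j-1-B}$.

Let $k=\lceil4a_{j-1}^{1/p}\rceil$, and place $k^d$ disjoint open cubes of side
$1/k$ in $\X$. On $H_j$, at most $a_{j-1}/k^2\le k^d/4$ of them have
$N_D(\tau_{j-1})>k^2$, and at most one has $N_D(\tau_j)>\tau_j/2$. As
$k^d\ge4$, the event $E_D(j,a_j/2)$ then occurs for at least half of the cubes.
So it has probability at least $2^{j-2-B}$ for some $D$, and
Lemma~\ref{lem:test} gives $R\ge4^{j-B}a_j/(256k)$. Since
$k\le5a_{j-1}^{1/p}$,
\[
a_j\le1280\cdot4^{B-j}R\,a_{j-1}^{1/p}.
\]
Take logarithms and iterate from $j=B$ down to $j=1$. Because
$\sum_{i=0}^{B-1}p^{-i}=1/\beta$,
\[
\log T\le\sum_{i=0}^{B-1}p^{-i}\log(1280\cdot4^iR)
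\le\frac{\log R}\beta+\sum_{i\ge0}3^{-i}\log(1280\cdot4^i).
\]
The last series converges and $\beta\le1$, which proves the lemma.
\end{proof}

\subsection{The cost of few action sequences}

\begin{lemma}[Joint lower bound]\label{lem:joint}
$R\ge cJ$.
\end{lemma}

\begin{proof}
Put $r=64R/T$, $s=1/\lceil(128S)^{1/d}\rceil$ and $m=s^{-d}\ge128S$. Since
$s\ge S^{-1/d}/256$, it suffices to show that
\begin{equation}\label{eq:goal}
r\ge c\,(s/T)^{1/(p+1)}.
\end{equation}
Lemma~\ref{lem:batch} gives $r\ge cT^{-1/p}$. If $r>s/2$, then
$r^{p+1}\ge c^ps/(2T)$ and \eqref{eq:goal} follows, so assume $r\le s/2$.
Since $R\ge c$ and $J\le T$, we may also assume that $T$ exceeds an absolute
constant. Then $r^{-2}\le CT^{2/3}\le T/2$.

Place $m$ disjoint open cubes $Q_1,\ldots,Q_m$ of side $s$ in $\X$. In the
concentric cube of side $s/2$ inside each $Q_i$, place
$q=\lfloor s/(2r)\rfloor^d\ge(s/(4r))^d$ disjoint open cubes $D$ of side $r$.
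Let $\rho_i\in[0,1]$ be the fraction of these $q$ cubes with $N_D(T)>r^{-2}$.
Draw $\sigma$ uniformly from $\{-1,1\}^m$, independently of $\omega$, and run
the policy on the base mean with pits $\{Q_i:\sigma_i=-1\}$. Expectations below
include $\sigma$.

\proofparagraph{Intact cells are searched}
Condition on $\sigma$, and let $D$ be a small cube in a cell with $\sigma_i=1$.
The event $\{N_D(T)\le r^{-2}\}$ is contained in $E_D(B,T/2)$. By
Lemma~\ref{lem:test}, its probability is at most $\sqrt{16R/(rT)}=\frac12$.
Therefore
\begin{equation}\label{eq:intact}
\E\sum_{i:\sigma_i=1}\rho_i\ge\frac m4.
\end{equation}

\proofparagraph{Pits are searched too}
By (P2), the vector $\rho$ lies in a set $V(\omega)\subseteq[0,1]^m$ of size at
most $e^S$ that does not depend on $\sigma$. We use the standard computation
behind the finite-class lemma of \citet{massart2000}. By Jensen's inequality
and $\cosh x\le e^{x^2/2}$,
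\[
e^{\E\langle\sigma,\rho\rangle/8}
\le\E\sum_{v\in V(\omega)}e^{\langle\sigma,v\rangle/8}
\le e^{S+m/128}\le e^{m/64}.
\]
Thus $\E\langle\sigma,\rho\rangle\le m/8$, and \eqref{eq:intact} gives
$\E\sum_{i:\sigma_i=-1}\rho_i\ge m/8$. A pull in a small cube inside a pit has
gap at least $s/4$, so
\[
\frac{Tr}{64}=R\ge\frac s4\cdot r^{-2}\cdot q\cdot\frac m8
\ge\frac{s\,r^{-p}}{32\cdot4^d}.
\]
Hence $r^{p+1}\ge4^{-d}s/T$, which proves \eqref{eq:goal}.
\end{proof}

The policy was arbitrary, so Lemmas~\ref{lem:batch} and~\ref{lem:joint} prove
\eqref{eq:lower}.

\section{Upper bound}\label{sec:upper}

We analyze one policy for general parameters and then choose them.

\subsection{Elimination in a single pass}

Let $T\ge3$. The parameters are integers $w,L\ge1$, accuracies
$1=u_0\ge u_1\ge\cdots\ge u_L=r\ge T^{-1/p}$, and a cell side $s\in[r,1]$ that
is an integer power of $2$. Put $K=s^{-d}\le T$ and $G=\lceil K/w\rceil$.

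\begin{lemma}[Single-pass upper bound]\label{lem:upper}
Let $m_i=(3/u_i)^d$ if $G=1$, and $m_i=(3/r)^d$ otherwise. There is a
deterministic policy with fixed boundaries, at most $GL+1$ batches and at most
$C_0w\ell$ bits, where $C_0\ge1$ is absolute, whose expected regret on every
instance is at most
\begin{equation}\label{eq:regret}
C\Bigl[\ell\sum_{i=1}^Lm_i\frac{u_{i-1}}{u_i^2}
+3^dL\ell^2s\,r^{-p}+Tr\Bigr].
\end{equation}
\end{lemma}

\paragraph{Ordering the cells.}
Cover $\X$ by the $K$ closed dyadic cubes of side $s$, called \emph{cells}, and
write $F(P)=\max_Pf$ for a cell $P$. List the cells as $P_1,\ldots,P_K$ so
that, for every integer $a\ge0$, those with lower corner in $2^{-a}\mathbb Z^d$
precede the others. If $k\le K$ and $2^{da}\le k<2^{d(a+1)}$, the first $k$
lower corners include all of $2^{-a}\mathbb Z^d\cap[0,1)^d$. One of them is
within $2^{-a}\le2k^{-1/d}$ of a maximizer of $f$, so
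\begin{equation}\label{eq:prefix}
f^\star-\max_{k'\le k}F(P_{k'})\le2k^{-1/d}.
\end{equation}
Cut the list into $G$ consecutive groups of at most $w$ cells.

\paragraph{Construction.}
Let $\pi_i:\X\to\X$ round each coordinate down to a multiple of $u_i$, and let
$n_i=\lceil4\ell/u_i^2\rceil$. Throughout the run the policy keeps a
\emph{record} $(\lambda,\widehat x)$, consisting of a lower confidence bound
and its action. Initially $\lambda=0$ and $\widehat x$ is the origin.

For $g=1,\ldots,G$, declare the cells of group $g$ \emph{active}, and run the
following batch $(g,i)$ for $i=1,\ldots,L$. Only cells of group $g$ take part.
\begin{enumerate}
\item \emph{Sample.} Reserve one block of $n_i$ rounds for each point $z$ of
$\bigcup_P\pi_i(P)$, the union being over the whole group. The block is
\emph{live} if $z\in\pi_i(P)$ for some active $P$. A live block plays $z$.
Any other block plays the action $\widehat x$ held at the start of the batch,
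and its rewards are ignored.
\item \emph{Record.} In a live block, round the rewards down to multiples of
$1/T$ and let $\widehat f(z)$ be their average. If $\widehat f(z)-u_i>\lambda$,
replace the record by $(\widehat f(z)-u_i,\,z)$.
\item \emph{Eliminate.} For each active $P$, compute the score
$\widehat F(P)=\max_{z\in\pi_i(P)}\widehat f(z)$ as a running maximum. At the
end of the batch, deactivate $P$ if $\widehat F(P)+2u_i<\lambda$.
\end{enumerate}
A last batch plays $\widehat x$ until round $T$. If round $T$ arrives earlier,
the schedule is cut off there.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The layout of the blocks does not depend on the rewards, so the boundaries are
fixed. The actions of a batch depend only on the active cells and the record at
its start. The state consists of $O(w)$ integers in $[0,T^2]$, listed in
Appendix~\ref{app:state}, so it fits in $C_0w\ell$ bits.

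\proofparagraph{Accuracy}
Rounding changes an average by at most $1/T\le u_i/2$. By Hoeffding's
inequality, conditionally on its past, a completed live block has
$|\widehat f(z)-f(z)|>u_i$ with probability at most
$2e^{-n_iu_i^2/2}\le T^{-2}$. At most $T$ blocks are played, so such failures
add at most $1\le Tr$ to the expected regret. Assume from now on that none
occurs. Then $\lambda\le f(\widehat x)$ at all times. Since $\pi_i$ moves points
by at most $u_i$, every score from a batch $(g,i)$ satisfies
$|\widehat F(P)-F(P)|\le2u_i$.

\proofparagraph{The record}
Let $F_g$ be the largest value of $F(P)$ in the first $g$ groups. We claim that
\begin{equation}\label{eq:record}
\lambda\ge F_g-3u_i\qquad\text{after batch }(g,i).
\end{equation}
Take a cell $P$ in these groups, and let $(g',i')$ be the latest batch so far
in which it received a score. If $P$ was deactivated there, then
$\lambda>\widehat F(P)+2u_{i'}\ge F(P)$ at that time. Otherwise
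$i'\in\{i,L\}$, and step~2 ensured
$\lambda\ge\widehat F(P)-u_{i'}\ge F(P)-3u_i$. The claim follows because
$\lambda$ never decreases.

\proofparagraph{Gaps}
Let $i\ge2$. By step~3 and \eqref{eq:record}, a cell that survives batch
$(g,i-1)$ has $F(P)\ge F_g-7u_{i-1}$. Each $z\in\pi_i(P)$ then has
$f(z)\ge F(P)-s-u_i\ge F_g-s-8u_{i-1}$. The blocks that are not live play an
action of mean at least $F_g-3u_{i-1}$. Hence every pull in batch $(g,i)$ has
gap at most
\begin{equation}\label{eq:gap}
8u_{i-1}+(s+f^\star-F_g).
\end{equation}
This also holds for $i=1$, since $u_0=1$. As $F_G=f^\star$, \eqref{eq:record}
shows that the last batch costs at most $3Tr$.

\proofparagraph{Summation}
We have $|\pi_i(P)|\le(s/u_i+2)^d\le(3s/r)^d$ for each cell, and
$|\pi_i(\X)|\le(3/u_i)^d$. So the batches $(1,i),\ldots,(G,i)$ contain at most
$m_i$ blocks in all. Since $n_i\le5\ell/u_i^2$, the first part of
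\eqref{eq:gap} sums to the first term of \eqref{eq:regret}.

For the second part, charge each block to one cell $P_k$ of its group with
$z\in\pi_i(P_k)$. Each cell is charged at most $L(3s/r)^d\cdot5\ell r^{-2}$
pulls. For the pulls charged to $P_k$, \eqref{eq:prefix} and
$s\le k^{-1/d}$ give $s+f^\star-F_g\le3k^{-1/d}$. Finally,
\[
\sum_{k\le K}k^{-1/d}\le K^{1-1/d}\sum_{k\le K}\frac1k\le s^{1-d}\ell.
\]
The second part therefore sums to at most $15\cdot3^dL\ell^2s\,r^{-p}$.
\end{proof}

\subsection{Completing the upper bound}

\begin{proof}[Proof of \eqref{eq:upper}]
Assume $W\ge C_0\ell$, and set $r=3\ell^{4/5}(T^\beta\vee J)/T$. We must
achieve regret at most $CTr$. If $r\ge1$, any fixed action does so. Otherwise
$B\ge2$ and $T\ge3$. Since $1/(1-\beta)\ge p\ge3$, the definition of $r$ gives
\begin{equation}\label{eq:r}
Tr^p\ge Tr^{1/(1-\beta)}\ge3^d\ell^{12/5},\qquad
Tr^{p+1}\ge3^d\ell^{16/5}S^{-1/d}.
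\end{equation}
In particular, $r\ge T^{-1/p}$.

\proofparagraph{Cells and groups}
Set
\[
L_\star=\lceil\log_2\ell\rceil,\qquad L=\min\{B-1,L_\star\},\qquad
G_0=\Bigl\lfloor\frac{B-1}L\Bigr\rfloor,\qquad
w=\Bigl\lfloor\frac W{C_0\ell}\Bigr\rfloor,
\]
and round $r\vee(wG_0)^{-1/d}$ up to an integer power of $2$ to obtain
$s\le1$. Then $K\le wG_0$ and $G\le G_0$, so the policy of
Lemma~\ref{lem:upper} meets both budgets. From $wG_0\ge S/(8C_0\ell L)$ we get
$s\le2r+C\ell LS^{-1/d}$. By \eqref{eq:r}, the ratio of the middle term of
\eqref{eq:regret} to $Tr$ is
\[
\frac{3^dL\ell^2s}{Tr^{p+1}}\le C\bigl(L\ell^{-2/5}+L^2\ell^{-1/5}\bigr)\le C.
\]

\proofparagraph{Accuracies}
For a base $\theta\ge2$, take $u_i=r^{(1-\theta^{-i})/(1-\theta^{-L})}$, so
that
\[
u_{i-1}u_i^{-\theta}=r^{-(\theta-1)/(1-\theta^{-L})}\qquad(1\le i\le L).
\]
If $L<L_\star$, then $L=B-1$ and $G=1$, and we choose $\theta=p$. The first
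term of \eqref{eq:regret} equals
\[
3^dL\ell\,r^{-(p-1)/(1-p^{1-B})}=3^dL\ell\,r^{1-1/(1-\beta)}.
\]
If $L=L_\star$, we choose $\theta=2$. Now $1/(1-2^{-L})\le1+2/\ell$ and
$r^{-2/\ell}\le e$. Since $m_i\le(3/r)^d$, the first term is at most
$e\,3^dL\ell\,r^{1-p}$. In either case \eqref{eq:r} bounds it by
$eL\ell^{-7/5}Tr\le CTr$. This proves \eqref{eq:upper} and completes the proof
of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both bounds come down to the number of cells that a learner can classify.
It cannot steer its search away from the bad ones among many more than
$1+(B-1)W$ cells, and a single well-ordered pass handles that many up to
logarithmic factors. We have not optimized the exponent $4/5$, and the exact
logarithmic dependence is not determined here.

\appendix

\section{Sums of disjoint tents}\label{app:tents}

Let $f=\frac12+\sum_Q\pm h_Q$, summed over finitely many disjoint open cubes in
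$\X$. At most one tent is nonzero at any point, and $0\le h_Q\le\frac12$, so
$f$ takes values in $[0,1]$.

Fix $x,y\in\X$. If at most one cube meets $\{x,y\}$, then
$|f(x)-f(y)|\le\|x-y\|_\infty$, because a distance function is one-Lipschitz.
Otherwise $x\in Q$ and $y\in Q'$ for distinct cubes. The segment from $x$ to
$y$ is connected, so it contains a point $z\notin Q\cup Q'$. Then
\[
|f(x)-f(y)|\le h_Q(x)+h_{Q'}(y)
\le\|x-z\|_\infty+\|z-y\|_\infty=\|x-y\|_\infty.
\]

\section{The state of the policy}\label{app:state}

The round index determines the current batch, block and grid point, so these
are not stored. A reward $Y_t$ enters only through the integer
$\lfloor TY_t\rfloor$, and every sum of such integers lies in $[0,T^2]$.
The state has three parts.
\begin{enumerate}
\item The running sum of the current block.
\item An activity flag and a running score for each of the at most $w$ cells of
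the current group. Blocks in a batch have equal length, so a score is stored as
a block sum.
\item The index and the sum of the live block that set the record, with index
$0$ for the initial record. These determine $\lambda$ and $\widehat x$ exactly.
\end{enumerate}
The update in the last round of a block revises the record and the scores, and
then clears the running sum. The update in the last round of a batch also
revises the flags and clears the scores. If a new group follows, it sets all
flags to active. The flags are otherwise unchanged, so every update can tell
whether its block is live. The policy thus has the form \eqref{eq:policy}, and
after every observation it holds at most
$w+(w+3)\lceil\log_2(T^2+1)\rceil\le C_0w\ell$ bits.

\end{document}
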